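# Which kernel does one gradient step produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

A large gradient step changes the kernel spanned by the features of a two-layer network. Lobo, Loureiro, Tran-Thanh and Liu (2026) model this step by a rank-one update and average over the training set. Their main theorem places the resulting kernel within $\mathcal O(\eta^4\ln^3d/d^5)$ of a spiked Gaussian kernel, for step sizes $\eta\asymp d^\zeta$ with $1/2\le\zeta<1$. We show that this bound fails for every non-affine Lipschitz activation once $\zeta$ is close to $1$. The error then has order $\eta^4/d^4$ for tanh and $\eta^6/d^6$ for ReLU.

We prove a stronger bound for a corrected kernel. An explicit Gaussian mixture with the same covariance has error $\mathcal O(\eta^4/d^5)$ at every step size. This rate is sharp, and finite combinations of such kernels attain any power of it. We then remove both the rank-one model and the average over the data. For the exact gradient step on one training set, the same family has error $\mathcal O(\eta^2/d^{5/2})$ whenever $\eta\gtrsim\sqrt d$, and this exponent is optimal. This determines the limiting eigenvalues and leading eigenfunctions of the trained finite-width network at $\eta\asymp d$.

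## 1 Introduction

Neural networks differ from kernel methods because their features move during training. In a two-layer network, a distribution of first-layer weights $z$ defines the conjugate kernel
$$
k(x,x')=\mathbb E_z\big[\sigma(\langle z,x\rangle)\,\sigma(\langle z,x'\rangle)\big],
$$
and ridge regression on the second layer works in the function space of this kernel. A random feature model (Rahimi and Recht, 2007) keeps the initial distribution. Feature learning replaces it by one that depends on the data.

Lobo et al. (2026) study this replacement after one large gradient step. They keep the rank-one part of the gradient, average over the training set, and compare the resulting kernel $k_1^*$ with the kernel $k_1$ of Gaussian weights with the same covariance. Their main theorem states that
$$
\|k_1^*-k_1\|=\mathcal O\!\left(\frac{\eta^4\ln^3d}{d^5}\right),\qquad \eta\asymp d^\zeta,\quad \zeta\in[1/2,1),\tag{1}
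$$
in Hilbert–Schmidt norm.

However, the second-layer weight of a neuron multiplies both the signal and the sampling noise in its gradient. A neuron that moves far toward the target therefore also collects more noise, and a covariance matrix cannot record this dependence. This raises the following question:

> *Which kernel describes a network after one gradient step, and how accurate is that description?*

We answer it with one two-parameter family of kernels.

**1. Approximation by a spiked Gaussian mixture.** In Section 3 we approximate $k_1^*$ with error $\mathcal O(\eta^4/d^5)$, with no logarithm and no restriction on $\eta$. We give a matching lower bound, and approximations with error $\mathcal O((\eta^4/d^5)^r)$ for every $r$ (*cf.* Theorem 1).

**2. The error of the Gaussian kernel.** The change of kernel is necessary, because (1) is false. We compute the leading term of $\|k_1^*-k_1\|$ (*cf.* Theorem 2). For ReLU, no other centered Gaussian law improves the order of the error (*cf.* Theorem 5).

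**3. The exact gradient step on one training set.** In Section 4 we prove an approximation theorem for the weights that gradient descent actually produces, including at finite width (*cf.* Theorem 3). Its rate is optimal (*cf.* Theorem 6). It reduces the spectrum to a problem in one variable, including at $\eta\asymp d$, a regime whose analysis Lobo et al. leave to future work (*cf.* Corollary 4).

### 1.1 Related works

The rank-one description of the first gradient is due to Ba et al. (2022). Moniri et al. (2023) show that steps $\sqrt d\ll\eta\ll d$ add polynomial spikes to the feature matrix. Young, Montúfar and Sonthalia (2026) refine that expansion and observe that the step shifts the preactivation variance of each neuron. For isotropic inputs, their operator-norm results concern $\eta\ll d$ and polynomial truncations of the activation. Moniri and Hassani (2026) treat two steps, again with $\eta\ll d$.

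For $\eta\asymp d$, Cui et al. (2024) model the trained weights by a spike plus an isotropic bulk, guided by near-orthogonality estimates of Dandi et al. (2023). They compute the spike strength and bulk variance for odd activations and equal second-layer weights. The two constants in (7) below are theirs. Dandi et al. (2024) justify the isotropic model for batches of size at least $d^{1+\epsilon}$, and find that the bulk is anisotropic for batches of size $\Theta(d)$.

Theorems 3 and 6 concern batches of size $\Theta(d)$. They prove that the isotropic model still gives the right kernel, and they identify the order of its error. The papers above also study bulk spectra and test errors, which our bounds do not address.

Non-Gaussian preactivations are familiar from mean-field descriptions of training (Bordelon and Pehlevan, 2022). Our proofs use the formula of Price (1958), as Lobo et al. do. They also use the expression of a squared kernel distance through two independent samples (Gretton et al., 2012).

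## 2 Problem Setting and Preliminaries

The training set $\mathcal D=(x_i,y_i)_{i\le n}$ consists of independent samples
$$
y_i=g(\langle w^*,x_i\rangle)+\varepsilon_i,\qquad x_i\sim\rho:=\mathcal N(0,I_d),\qquad |w^*|=1.
$$
The noise is centered, sub-Gaussian and independent of the inputs. The network is $f(x)=m^{-1/2}\sum_{j\le m}a_j\sigma(\langle w_j,x\rangle)$. Throughout, $Z$ and $\xi$ are independent standard Gaussian variables.

**Assumption 1 (Main assumptions).**

1. (**Initialization**) The weights $w_j^0\sim\mathcal N(0,I_d/d)$ and $a_j=\xi_j/\sqrt m$, with $\xi_j\sim\mathcal N(0,1)$, are independent.
2. (**Proportional regime**) The ratios $\alpha=n/d$ and $\beta=m/d$ are fixed. The step size $\eta>0$ is arbitrary.
3. (**Activation and target functions**) The activation $\sigma$ is Lipschitz and not affine. The link $g$ is bounded and Lipschitz, with $\mathbb Eg(Z)=0$ and $\mu_1:=\mathbb Eg'(Z)\ne0$.

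These are the assumptions of Lobo et al. without their restriction on $\eta$. We exclude affine activations, for which $k_1^*=k_1$ trivially.

With $f_0$ the initial network, one gradient step on the squared loss gives
$$
w_j^1=w_j^0+\bar\eta\,\xi_j\,\frac1n\sum_{i=1}^n\big(y_i-f_0(x_i)\big)\,\sigma'(\langle w_j^0,x_i\rangle)\,x_i,\qquad \bar\eta:=\frac\eta m.\tag{2}
$$
We will use the quantities
$$
v=\frac1n\sum_{i}y_ix_i,\qquad \theta=\mu_1^2\bar\eta^2,\qquad \tau=\frac{\mathbb Ey_1^2}{\alpha},\qquad \sigma_j=\mathbb E[\sigma(Z)\mathrm{He}_j(Z)],\qquad \nu=\operatorname{Var}\sigma'(Z),
$$
where $\mathrm{He}_j$ is the $j$-th monic Hermite polynomial. Note that $\theta\asymp\eta^2/d^2$ and that $\tau,\nu>0$.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $P_e=I_d-ee^\top$ for a unit vector $e$. For a kernel, $\|k\|$ is the norm in $L^2(\rho\otimes\rho)$, which equals the Hilbert–Schmidt norm of its integral operator. The kernel of one neuron is
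$$
\Phi(z)(x,x')=\sigma(\langle z,x\rangle)\,\sigma(\langle z,x'\rangle),
$$
and the initial kernel is $k_0=\mathbb E\Phi(w_1^0)$. Constants may depend on $\alpha,\beta,\sigma,g$ and the noise law, but not on $d$ or $\eta$. When a parameter is assumed bounded, they may also depend on its bound. All statements hold for $d$ above a threshold that does not depend on $\eta$.

## 3 Feature learning as a Gaussian mixture in the kernels

### 3.1 Distribution of the learned features

In the rank-one model of Lobo et al., a trained neuron has the law of
$$
z=w+\sqrt\theta\,\xi\,v,\qquad w\sim\mathcal N(0,I_d/d),
$$
with $w,\xi,\mathcal D$ independent. Their kernel is $k_1^*=\mathbb E\Phi(z)$, where the expectation includes the data. The covariance of $z$ has the form $\Gamma/d$ with $\Gamma=AI_d+Bw^*w^{*\top}$, and $k_1$ is the kernel of $\mathcal N(0,\Gamma/d)$.

For $p,q\ge0$ and a unit vector $e$, we define the *spiked mixture kernel*
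$$
k_{p,q,e}=\mathbb E\,\Phi\Big(w+\xi\big(\sqrt p\,e+\sqrt{q/d}\;P_eG\big)\Big),\tag{3}
$$
where $G\sim\mathcal N(0,I_d)$ is independent of $w$ and $\xi$. Given $\xi$, the weight in (3) is Gaussian with mean $\xi\sqrt p\,e$ and covariance $(I_d+q\xi^2P_e)/d$.

For $e=w^*$, its total covariance equals $\Gamma/d$ when
$$
p=\bar p:=\frac{A+B-1}{d},\qquad q=\bar q:=A-1.
$$
The Gaussian kernel $k_1$ results from replacing $\xi^2$ by $1$ in the conditional covariance. We keep $\xi^2$ and set $\bar k_1=k_{\bar p,\bar q,w^*}$.

### 3.2 The kernel formulation

Our first main theorem is proved in Appendix B.1.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(i) For every $\eta>0$,*
$$
\|k_1^*-\bar k_1\|\le\frac{C\,\theta^2}{(1+\theta)\,d}=\mathcal O\!\left(\frac{\eta^4}{d^5}\right).\tag{4}
$$

*(ii) For every $\eta>0$ and every integer $r\ge1$, there is a convex combination $\bar k_1^{(r)}$ of at most $2r^2+r+1$ kernels $k_{p,q,w^*}$ such that*
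$$
\|k_1^*-\bar k_1^{(r)}\|\le\frac{C_r\,\theta^{2r}}{(1+\theta)^{2r-1}d^{\,r}}=\mathcal O\!\left(\Big(\frac{\eta^4}{d^5}\Big)^{r}\right).
$$

*(iii) Suppose that $\eta=o(d)$ and that one of $\sigma_0\sigma_4$, $\sigma_1\sigma_3$, $\sigma_2$ is nonzero. Then $\|k_1^*-\bar k_1\|=\Theta(\eta^4/d^5)$.*

**Remark.** The kernel $\bar k_1$ depends on the same two numbers $A,B$ as $k_1$. The condition in (iii) holds for ReLU and tanh. At $\eta\asymp d$ the error in (4) is $\mathcal O(1/d)$, and it tends to zero for all $\eta=o(d^{3/2})$.

### 3.3 The error of the Gaussian kernel

The cost of replacing $\xi^2$ by $1$ depends on the activation through the index
$$
N=\min\big\{\ell\ge2:\ \sigma_{i+2}\sigma_j+\sigma_i\sigma_{j+2}\ne0\ \text{ for some } i,j\ge0 \text{ with } i+j=2\ell-2\big\}.
$$
The next theorem is proved in Appendix B.2.

**Theorem 2.** *Under Assumption 1, the index $N$ is finite. There is a constant $c_\sigma>0$ such that, for bounded $\theta$,*
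$$
\|k_1^*-k_1\|=c_\sigma\theta^N+\mathcal O\big(\theta^{N+1}+\theta^2d^{-1/2}\big).\tag{5}
$$
*Let $\chi=\sigma_0\sigma_4+\sigma_2^2$. Then $N=2$ exactly when $\chi\ne0$ or $\sigma_1\sigma_3\ne0$, and in that case*
$$
c_\sigma=\frac\tau2\Big[\chi^2\big((2\mu_1^2+\tau)^2+4\mu_1^4\big)+16\mu_1^4\sigma_1^2\sigma_3^2\Big]^{1/2}.\tag{6}
$$
*Consequently, (1) fails for every $\zeta\in[1/2,1)$ if $N=2$, and for every $\zeta\in\big(1-\frac1{4(N-2)},1\big)$ if $N>2$.*

For tanh we have $\sigma_1>0$ and $\sigma_3=\operatorname{Cov}(\operatorname{sech}^2Z,Z^2)<0$. Hence $N=2$, and the error is $\Theta(\eta^4/d^4)$ for $\eta=o(d)$.

**Remark (Source of the discrepancy).** The proof of (1) bounds the variance of $\theta\langle v,t\rangle^2$ by $\mathcal O(\eta^4/d^5)$. This is valid for a unit vector $t$. The bound is then applied to linear combinations of two inputs, whose norm has order $\sqrt d$, and for these the variance has order $\eta^4/d^4$.

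The change-of-variables identity in the theorem of Lobo et al. is unaffected. Their later sections need only an error of smaller order than $\theta$, and (5) supplies this for $\zeta<1$.

**Remark (A direct check).** Take $\sigma=\sin$. The quadratic form of the kernel at the function $\langle w^*,\cdot\rangle$ equals $\mathbb E[\langle z,w^*\rangle^2\exp(-|z|^2)]$. Fix $\theta$ and put $p=\theta\mu_1^2$, $q=\theta\tau$. As $d\to\infty$, this form tends to
$$
\frac{p\exp(-1)}{(1+2p+2q)^{3/2}}\ \text{ for }k_1^*,\qquad\qquad \frac{p\exp(-1-q)}{(1+2p)^{3/2}}\ \text{ for }k_1.
$$
The difference is $-2pq\exp(-1)+\mathcal O(\theta^3)$, in agreement with (6).

## 4 Feature learning under the exact gradient step

A trained network sees one training set and follows the full gradient (2). We therefore turn to the kernels
$$
k_{\rm GD}=\mathbb E\big[\Phi(w_1^1)\mid\mathcal D\big],\qquad \hat k_0=\frac1m\sum_{j}\Phi(w_j^0),\qquad \hat k_1=\frac1m\sum_j\Phi(w_j^1).
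$$
The first averages only over the initialization. The other two are the kernels of the finite network before and after the step.

### 4.1 The kernel of the trained network

The family (3) still applies, with the parameters
$$
\hat e=\frac v{|v|},\qquad \hat p=\bar\eta^2\sigma_1^2(\mu_1^2+\tau),\qquad \hat q=\bar\eta^2\tau\nu.\tag{7}
$$
The sampling noise in $v$ is now part of the spike. The parameter $\hat q$ comes from the part of the gradient that the rank-one model discards. Our second main theorem is proved in Appendix B.3.

**Theorem 3.** *Under Assumption 1, for every $\eta>0$,*
$$
\Big(\mathbb E\big\|k_{\rm GD}-k_{\hat p,\hat q,\hat e}\big\|^2\Big)^{1/2}\le C\Big(\frac{\bar\eta^2}{\sqrt d}+\frac{\bar\eta}d\Big),\tag{8}
$$
$$
\Big(\mathbb E\big\|(\hat k_1-\hat k_0)-(k_{\hat p,\hat q,\hat e}-k_0)\big\|^2\Big)^{1/2}\le C\,\frac{\bar\eta+\bar\eta^2}{\sqrt d}.\tag{9}
$$

**Remark.** For $\eta\gtrsim\sqrt d$, the bound (8) is $\mathcal O(\eta^2/d^{5/2})$. This is smaller than the scale $\bar\eta^2$ of the parameters (7) by a factor $d^{-1/2}$. The finite-width bound (9) is $o(\bar\eta^2)$ as soon as $\eta\gg\sqrt d$. No continuity of $\sigma'$ is required.

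### 4.2 Reduction to one variable

Define a kernel on $\mathbb R$ by
$$
\kappa_{p,q}(t_1,t_2)=\mathbb E_\xi\big[\psi(\xi,t_1)\psi(\xi,t_2)\big],\qquad \psi(\xi,s)=\mathbb E_Z\,\sigma\big(\sqrt p\,\xi s+\sqrt{1+q\xi^2}\,Z\big).
$$
Let $\mathcal K_{p,q}$ be its integral operator on $L^2(\mathcal N(0,1))$, and write $\kappa_{p,q,e}(x,x')=\kappa_{p,q}(\langle e,x\rangle,\langle e,x'\rangle)$. The following is proved in Appendix B.4.

**Corollary 4.** *Under Assumption 1, the following hold.*

*(i) For $\eta=\mathcal O(d)$, the bounds (8) and (9) remain valid with $k_0+\kappa_{\hat p,\hat q,\hat e}-\sigma_0^2$ in place of $k_{\hat p,\hat q,\hat e}$.*

*(ii) Fix $\eta/d$, so that $\mathcal K=\mathcal K_{\hat p,\hat q}$ does not depend on $d$. Let $\hat T_1$ be the integral operator of $\hat k_1$. With eigenvalues in decreasing order,*
$$
\mathbb E\sum_{j\ge1}\big(\lambda_j(\hat T_1)-\lambda_j(\mathcal K)\big)^2\le \frac Cd.
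$$
*If $\lambda_j(\mathcal K)>0$ is simple with unit eigenfunction $\phi_j$, then the $j$-th unit eigenfunction of $\hat T_1$ is within $\mathcal O_{\mathbb P}(d^{-1/2})$ of $\pm\phi_j(\langle\hat e,\cdot\rangle)$ in $L^2(\rho)$.*

*(iii) If $\sigma_1\ne0$ and $1\ll\eta\ll d$, then every deterministic kernel $k$ satisfies $(\mathbb E\|k_{\rm GD}-k\|^2)^{1/2}\ge c\,\bar\eta^2$ for all large $d$.*

**Remark.** Part (iii) applies to $k_1$ and $k_1^*$. Their distance from the kernel of the trained network is as large as the whole effect of the step. An accurate approximation must therefore depend on the training set.

## 5 Example under the ReLU activation

Let $\sigma(s)=\max(s,0)$. By homogeneity, the coefficient (6) vanishes, so the Gaussian kernel gains one order in $\theta$. The next theorem, proved in Appendix B.5, shows that it gains no more.

**Theorem 5 (Gaussian approximation for ReLU).** *Under Assumption 1 with the ReLU activation, let $\theta$ be bounded.*

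*(i) We have*
$$
\|k_1^*-k_1\|=\frac{2\sqrt3}{\pi}\,\mu_1^4\,\tau\,\theta^3+\mathcal O\Big(\theta^4+\frac{\theta^3}{\sqrt d}+\frac{\theta^2}d\Big).
$$
*For every $\zeta\in(1/2,1)$ the error is therefore $\Theta(\eta^6/d^6)$, and (1) fails.*

*(ii) If $\eta/d$ is fixed, then $\|k_1^*-k_1\|$ converges to a strictly positive limit.*

*(iii) Let $k_\Sigma$ be the kernel of $\mathcal N(0,\Sigma)$. Then $\inf_{\Sigma\succeq0}\|k_1^*-k_\Sigma\|\ge c\,\|k_1^*-k_1\|$.*

ReLU also shows that the rate in (8) cannot be improved under Assumption 1. Call a kernel *axial* if, for some unit vector $e$, it satisfies $k(Ox,Ox')=k(x,x')$ for all orthogonal $O$ that fix $e$. Every kernel $k_{p,q,e}$ is axial, and so is every Gaussian kernel with one spike. The proof of the following theorem is in Appendix B.6.

**Theorem 6 (Optimality for the exact step).** *Under Assumption 1 with the ReLU activation, let $\alpha<1$ and $\eta\gg\sqrt d$. With probability tending to one,*
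$$
\inf_{k\text{ axial}}\|k_{\rm GD}-k\|\ge c\,\frac{\bar\eta^2}{\sqrt d}.
$$

The infimum allows both the axis and the kernel to depend on the data.

## 6 Conclusion

After one gradient step, the displacement of a neuron and the noise it collects are controlled by the same second-layer weight. Keeping this dependence gives a kernel that approximates the rank-one model at the sharp rate $\eta^4/d^5$. The same family approximates the exact step at the optimal rate $\eta^2/d^{5/2}$.

At $\eta\asymp d$, our bounds for the exact step determine the eigenvalues of order one but not those of order $1/d$. Theorem 6 shows that a more accurate kernel cannot in general be described by a single direction.

## Appendix A. Technical lemmas and their proofs

For a random scalar, vector, matrix or kernel $Y$, we write $Y=\mathcal O_*(\delta)$ if, for every $r\ge1$, the norm of $Y$ has $L^r$ norm at most $C_r\delta$ for all $d\ge d_r$. Matrices carry the Frobenius norm unless stated otherwise. These bounds multiply, by Hölder's inequality, and are preserved by conditional expectation.

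We use three elementary facts.

- By Rosenthal's inequality, an average of $n$ independent centered $\mathcal O_*(1)$ variables in fixed dimension is $\mathcal O_*(n^{-1/2})$.
- The data matrix has operator norm $\mathcal O_*(\sqrt n)$. Hence, for arbitrarily dependent scalars $c_i$,
$$
c_i=\mathcal O_*(\delta)\text{ uniformly in }i\quad\Longrightarrow\quad\frac1n\sum_ic_ix_i=\mathcal O_*(\delta).\tag{10}
$$
- Since $\sigma$ is Lipschitz,
$$
\|\Phi(z)-\Phi(z')\|\le C\,|z-z'|\,(1+|z|+|z'|).\tag{11}
$$

### A.1 Gaussian smoothing

For $h\sim\mathcal N(c,Q)$ in $\mathbb R^2$, put $\Psi(c,Q)=\mathbb E[\sigma(h_1)\sigma(h_2)]$ and $\Psi(Q)=\Psi(0,Q)$. Let $\mathbb D$ be the linear functional on polynomials in $\nabla=(\partial_1,\partial_2)$ defined by $\mathbb D[\partial_1^i\partial_2^j]=\sigma_i\sigma_j$. We write $\Delta=\partial_1^2+\partial_2^2$.

**Lemma A.1.** *The function $\Psi$ is smooth on $\{Q\succ0\}$. For vectors $a_l$ and symmetric matrices $H_l$,*
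$$
\big|D_c^iD_Q^j\Psi[a_1,\dots,a_i,H_1,\dots,H_j]\big|\le C_{ij}\prod_{l=1}^2(1+c_l^2+Q_{ll})^{1/2}\prod_{l=1}^i|Q^{-1/2}a_l|\prod_{l=1}^j\|Q^{-1/2}H_lQ^{-1/2}\|_{\rm op}.
$$
*The derivative $D^j\Psi(Q)[H_1,\dots,H_j]$ is a linear function of the polynomial $\prod_l\nabla^\top H_l\nabla$. At $Q=I$ it equals $2^{-j}\,\mathbb D[\prod_l\nabla^\top H_l\nabla]$.*

*Proof.* Differentiating the Gaussian density in $c$ along $a$ applies the operator $-a\cdot\nabla$ to it. Differentiating in $Q$ along $H$ applies $\frac12\nabla^\top H\nabla$, which is Price's formula. This proves smoothness and the last two statements.

Now substitute $h=c+Q^{1/2}\gamma$ with $\gamma\sim\mathcal N(0,I_2)$. The derivative becomes $\mathbb E[\sigma(h_1)\sigma(h_2)\pi(\gamma)]$, where $\pi$ is a polynomial. Its coefficients are universal multilinear functions of the vectors $Q^{-1/2}a_l$ and the matrices $Q^{-1/2}H_lQ^{-1/2}$. Hölder's inequality and $|\sigma(s)|\le C(1+|s|)$ give the bound. ∎

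### A.2 Regularity of the mixture kernel

Let $x,x'\sim\rho$ be independent, and set
$$
X=[x,x'],\qquad t=X^\top e,\qquad Q_0=X^\top X/d,\qquad Q_\perp=Q_0-tt^\top/d.
$$
Then $t\sim\mathcal N(0,I_2)$, and $Q_0$, $Q_\perp$, $Q_\perp^{1/2}$ all equal $I+\mathcal O_*(d^{-1/2})$. The diagonal entries of $Q_\perp^{-1}$ have law $d/\chi^2_{d-2}$. Since $Q_0\succeq Q_\perp$, both inverses are $\mathcal O_*(1)$.

Conditioning on $\xi$ or on $G$ in (3) gives two formulas:
$$
k_{p,q,e}(x,x')=\mathbb E_\xi\Psi\big(\xi\sqrt p\,t,\;Q_0+q\xi^2Q_\perp\big)=\mathbb E_\gamma\Psi(Q_0+uu^\top),\qquad u=\sqrt p\,t+\sqrt q\,Q_\perp^{1/2}\gamma.\tag{12}
$$
With $I$ in place of $Q_0$ and $Q_\perp$, both formulas give $\kappa_{p,q}(t)$.

**Lemma A.2.** *For almost every $(x,x')$, the function $(p,q)\mapsto k_{p,q,e}(x,x')$ is smooth on $[0,\infty)^2$, and*
$$
\|\partial_p^i\partial_q^jk_{p,q,e}\|\le C_{ij}\,\frac{1+p+q}{(1+q)^{i+j}}.
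$$

*Proof.* Let $F(s,q)=\mathbb E_\xi\Psi(\xi st,Q)$ with $Q=Q_0+q\xi^2Q_\perp$. We have
$$
Q\succeq(1+q\xi^2)Q_\perp,\qquad \frac{\xi^2}{1+q\xi^2}\le\frac{1+\xi^2}{1+q}.
$$
Apply Lemma A.1 with directions $\xi t$ and $\xi^2Q_\perp$, and average over $\xi$. This gives
$$
|\partial_s^{2i}\partial_q^jF|\le C\,\frac{1+s^2+q}{(1+q)^{i+j}}\,\big(1+|t|^2+\operatorname{Tr}Q_0\big)\big(t^\top Q_\perp^{-1}t\big)^i.
$$
The last two factors are $\mathcal O_*(1)$.

Since $F$ is even in $s$,
$$
\partial_p\big[F(\sqrt p,q)\big]=\frac12\int_0^1\partial_s^2F(\lambda\sqrt p,q)\,d\lambda.
$$
The function $\partial_s^2F$ is again even, so this identity can be iterated. It proves smoothness up to $p=0$, and it bounds $|\partial_p^i\partial_q^jk_{p,q,e}|$ by $\sup_{|s|\le\sqrt p}|\partial_s^{2i}\partial_q^jF|$. ∎

**Lemma A.3.** *Let $H,H_\infty\succeq0$ be random $2\times2$ matrices with $H_\infty=\mathcal O_*(1)$ and $H-H_\infty=\mathcal O_*(d^{-1/2})$. For each $j\ge0$, uniformly in bounded $s\ge0$,*
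$$
\partial_s^j\Psi(I+sH_\infty)=\mathcal O_*(1),\qquad \partial_s^j\big[\Psi(Q_0+sH)-\Psi(I+sH_\infty)\big]=\mathcal O_*(d^{-1/2}).
$$

*Proof.* Consider the map $(Q,K)\mapsto D^j\Psi(Q+sK)[K,\dots,K]$ on the segment from $(I,H_\infty)$ to $(Q_0,H)$. There $Q+sK\succeq\min(1,\lambda_{\min}(Q_0))I$. By Lemma A.1, the map and its gradient are bounded along the segment by a polynomial in the norms of $Q_0,Q_0^{-1},H,H_\infty$. The mean value theorem finishes the proof. ∎

### A.3 Inner products of the gradients

Let $w,w'\sim\mathcal N(0,I_d/d)$ be independent of each other and of $\mathcal D$. Put $\varphi=\sigma'-\sigma_1$. This function is bounded, with $\mathbb E\varphi(Z)=0$ and $\mathbb E\varphi(Z)^2=\nu$. Define
$$
U=\frac1n\sum_iy_i\,\varphi(\langle w,x_i\rangle)\,x_i,
$$
and define $U'$ in the same way from $w'$.

**Lemma A.4.** *We have $\mathbb E[U\mid\mathcal D]=\mathcal O_*(d^{-1/2})$ and*
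$$
\operatorname{Gram}(w,w',v,U,U')=\operatorname{diag}(1,\,1,\,\mu_1^2+\tau,\,\tau\nu,\,\tau\nu)+\mathcal O_*(d^{-1/2}).
$$

*Proof.* Let $F$ be measurable in fixed dimension, with $|F(h)|\le C(1+|h|)$. Then, for all $\Sigma\succeq0$,
$$
\big|\mathbb E_{\mathcal N(0,\Sigma)}F-\mathbb E_{\mathcal N(0,I)}F\big|\le C\|\Sigma-I\|_{\rm op}.\tag{13}
$$
For $\|\Sigma-I\|_{\rm op}\le1/2$, this follows by differentiating the density. Otherwise it follows from the growth bound.

By (13), $|\mathbb E_w\varphi(\langle w,x_i\rangle)|\le C\,\big||x_i|^2/d-1\big|$. The first claim now follows from (10).

For the second claim, let $\Pi$ be the projection onto the span of $w^*,w,w'$. The Gram matrix $\Sigma$ of these three vectors is $I+\mathcal O_*(d^{-1/2})$. Set
$$
c_i=y_i\big(1,\ \varphi(\langle w,x_i\rangle),\ \varphi(\langle w',x_i\rangle)\big)^\top.
$$
Given $w,w'$, these vectors are i.i.d. and independent of the components $(I-\Pi)x_i$.

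*Components in the span.* Each of $\Pi v,\Pi U,\Pi U'$ is within $\mathcal O_*(d^{-1/2})$ of its mean given $w,w'$. The mean of $\Pi v$ is $\mu_1w^*$. The inner products of the mean of $\Pi U$ with $w^*,w,w'$ form the vector
$$
\mathbb E_{h\sim\mathcal N(0,\Sigma)}\big[g(h_1)\varphi(h_2)\,h\big].
$$
It vanishes at $\Sigma=I$, because $g$ and $\varphi$ are both centered. By (13), the mean of $\Pi U$ has norm at most $C\|\Sigma-I\|_{\rm op}$ when $\|\Sigma-I\|_{\rm op}\le1/2$. The same bound holds otherwise, because this mean is bounded. Hence $\Pi v-\mu_1w^*$, $\Pi U$ and $\Pi U'$ are all $\mathcal O_*(d^{-1/2})$.

*Orthogonal components.* Let $\hat C=n^{-1}\sum_ic_ic_i^\top$. Rosenthal's inequality and (13) give
$$
\hat C=\mathbb E[y_1^2]\operatorname{diag}(1,\nu,\nu)+\mathcal O_*(d^{-1/2}).
$$
Condition on $w,w'$ and the $c_i$. The coordinates of $(v,U,U')$ along the $d-3$ remaining directions are then i.i.d. with law $\mathcal N(0,\hat C/n)$. Their Gram matrix is therefore $\hat C/\alpha+\mathcal O_*(d^{-1/2})$. Adding the two contributions proves the lemma. ∎

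### A.4 Comparison of two updates

The next lemma shows that two updates with nearly the same inner products give nearly the same kernel. The updates themselves need not be close.

**Lemma A.5.** *Let $(w,S_1,S_2)$ and $(w',S_1',S_2')$ be conditionally i.i.d. given $\mathcal D$, and let $\xi$ be independent of all of these and of $\mathcal D$. Let $M_0=\operatorname{diag}(I_2,M)$ for a fixed $2\times2$ matrix $M\succ0$. Suppose that*

*(a) $E_{ij}:=\operatorname{Gram}(w,w',S_i,S_j')-M_0=\mathcal O_*(d^{-1/2})$ for $i,j\in\{1,2\}$;*

*(b) $\mathbb E[S_1-S_2\mid\mathcal D]=\mathcal O_*(d^{-1/2})$.*

*Then, for every $\bar\eta>0$,*
$$
\mathbb E\,\Big\|\mathbb E\big[\Phi(w+\bar\eta\xi S_1)-\Phi(w+\bar\eta\xi S_2)\mid\mathcal D\big]\Big\|^2\le C\Big(\frac{\bar\eta^4}d+\frac{\bar\eta^2}{d^2}\Big).
$$

*Proof.* **Two independent copies.** The left side equals $\mathbb E\,\Xi(\bar\eta\xi,\bar\eta\xi')$, where $\xi'$ is an independent copy of $\xi$ and
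$$
\Xi(a,a')=\big\langle\Phi(w+aS_1)-\Phi(w+aS_2),\ \Phi(w'+a'S_1')-\Phi(w'+a'S_2')\big\rangle.
$$
Note that $\langle\Phi(z),\Phi(z')\rangle=\Psi(\operatorname{Gram}(z,z'))^2$. Let $J$ be the $4\times2$ matrix with columns $(1,0,a,0)^\top$ and $(0,1,0,a')^\top$. Then
$$
\Xi(a,a')=\sum_{i,j}(-1)^{i+j}\Lambda(E_{ij}),\qquad \Lambda(E):=\Psi\big(J^\top(M_0+E)J\big)^2.
$$

Let $\mathcal G$ be the event that $\|E_{ij}\|_{\rm op}\le\lambda_{\min}(M_0)/2$ for all $i,j$. By (a), its complement has probability $\mathcal O(d^{-K})$ for every $K$. By (11) and the Cauchy–Schwarz inequality, this complement contributes at most $C\bar\eta^2(1+\bar\eta)^2/d^2$. It remains to bound $\mathbb E\,F(\bar\eta\xi,\bar\eta\xi')$, where $F(a,a')=\mathbb E[\Xi(a,a')\mathbf 1_{\mathcal G}]$.

**Cancellation at first order.** In the sum $\sum(-1)^{i+j}J^\top E_{ij}J$, the diagonal entries cancel, since each depends on only one of $i,j$. The off-diagonal entry is $aa'Y$, where $Y=\langle S_1-S_2,S_1'-S_2'\rangle$.

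Let $E_*$ have ones in positions $(3,4)$ and $(4,3)$ and zeros elsewhere. On $\mathcal G$, Taylor's formula gives
$$
\Xi=Y\,D\Lambda(0)[E_*]+\sum_{i,j}(-1)^{i+j}\int_0^1(1-s)\,D^2\Lambda(sE_{ij})[E_{ij},E_{ij}]\,ds.\tag{14}
$$
By (b), $\mathbb EY=\mathbb E\,|\mathbb E[S_1-S_2\mid\mathcal D]|^2=\mathcal O(1/d)$. Hence also $\mathbb E[Y\mathbf 1_{\mathcal G}]=\mathcal O(1/d)$.

**Derivative bounds.** Suppose that $\|E\|_{\rm op}\le\lambda_{\min}(M_0)/2$, and let $Q=J^\top(M_0+E)J$. Then $Q\succeq cJ^\top J\succeq cI$. In particular,
$$
\|Q^{-1/2}J^\top E'JQ^{-1/2}\|_{\rm op}\le C\|E'\|_{\rm op}\quad\text{for all symmetric }E'.
$$
Lemma A.1 therefore bounds $D\Lambda(E)$ and $D^2\Lambda(E)$ by $C(1+a^2)(1+a'^2)$. Since $Q$ is polynomial in $(a,a')$, the lemma also bounds their derivatives in $(a,a')$ by fixed polynomials. Inserting these bounds in (14) gives
$$
|F(a,a')|\le\frac{C(1+a^2)(1+a'^2)}d,\qquad |\partial_a^2\partial_{a'}^2F(a,a')|\le\frac{C(1+|a|+|a'|)^C}{d}.
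$$

The first bound proves the lemma for $\bar\eta\ge1$. For $\bar\eta\le1$, note that $F$ vanishes on both axes. Consequently,
$$
\sum_{\pm,\pm}F(\pm a,\pm a')=\int_{-|a|}^{|a|}\int_{-|a'|}^{|a'|}(|a|-|s|)(|a'|-|s'|)\,\partial_s^2\partial_{s'}^2F(s,s')\,ds'\,ds.
$$
The variables $\xi,\xi'$ are independent and symmetric, so the second bound gives $|\mathbb EF(\bar\eta\xi,\bar\eta\xi')|\le C\bar\eta^4/d$. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

**An exact representation.** Put $b=\langle v,w^*\rangle$. Given the labels and the projections $\langle w^*,x_i\rangle$, the vector $P_{w^*}v$ is centered Gaussian with covariance $n^{-2}\sum_iy_i^2\,P_{w^*}$. The sign of $b$ can be absorbed into $(\xi,G)$. Writing $k_\omega=k_{p,q,w^*}$ for $\omega=(p,q)$, we obtain
$$
k_1^*=\mathbb E\,k_\omega,\qquad \omega=\Big(\theta b^2,\ \frac{\theta}{\alpha n}\sum_iy_i^2\Big).
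$$
Comparing covariances shows that $\bar\omega:=\mathbb E\omega$ equals $(\bar p,\bar q)$. Thus $\bar p=\theta(\mu_1^2+\mathcal O(1/d))$ and $\bar q=\theta\tau$. Moreover, $\omega-\bar\omega=\mathcal O_*(\theta/\sqrt d)$.

**Taylor expansion.** For $\omega\in[0,\infty)^2$, let $\delta(\omega)=|\omega-\bar\omega|/(1+\bar q)$. Let $R_\ell(\omega)$ be $k_\omega$ minus its Taylor polynomial of degree $\ell-1$ at $\bar\omega$. We claim that
$$
\|R_\ell(\omega)\|\le C_\ell\,(1+\theta)\,\delta(\omega)^\ell.\tag{15}
$$

If $\delta\le1/2$, then $1+q\ge(1+\bar q)/2$ and $1+p+q\le C(1+\theta)$ along the segment from $\bar\omega$ to $\omega$. Lemma A.2 gives (15).

If $\delta>1/2$, the same lemma bounds $\|k_\omega\|$ by $C(1+\theta)(1+\delta)$, and the Taylor term of degree $j<\ell$ by $C(1+\theta)\delta^j$. This again gives (15).

For the random $\omega$ above, we also have
$$
\mathbb E\,\delta(\omega)^\ell\le C_\ell\Big(\frac{\theta}{1+\theta}\Big)^\ell d^{-\ell/2}.\tag{16}
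$$

**Part (i).** The linear Taylor term has mean zero, so $k_1^*-\bar k_1=\mathbb ER_2(\omega)$. Apply (15) and (16).

**Part (ii).** We use the following theorem (Richter, 1957; see also Bayer and Teichmann, 2006). Given a probability measure and $L$ integrable functions that include the constant $1$, there is a probability measure with at most $L$ atoms that gives these functions the same integrals.

Apply it on $[0,\infty)^2$ to the law of $\omega$. As functions, take $\delta^{2r}$ and the $2r^2+r$ monomials of degree at most $2r-1$. Let $\bar k_1^{(r)}$ be the average of $k_\omega$ under the atomic measure. The Taylor polynomials cancel in $k_1^*-\bar k_1^{(r)}$. By (15), each of the two remainders has norm at most $C_r(1+\theta)\mathbb E\delta^{2r}$. Now use (16).

**Part (iii).** By (15) and (16) with $\ell=3$,
$$
k_1^*-\bar k_1=\tfrac12\,\mathbb E\,D^2k_{\bar\omega}[\omega-\bar\omega,\omega-\bar\omega]+\mathcal O(\theta^3d^{-3/2}).
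$$
By Lemma A.2, the Hessian at $\bar\omega$ differs from the Hessian at $0$ by $\mathcal O(\theta)$. The Hessian at $0$ is determined by its values in the directions $(1,0)$, $(0,1)$ and $(1,1)$. By (12) and Lemmas A.1 and A.3, it is within $\mathcal O(d^{-1/2})$ of the quadratic form
$$
(p,q)\longmapsto\tfrac14\,\mathbb D\big[p^2(t\cdot\nabla)^4+6pq\,(t\cdot\nabla)^2\Delta+3q^2\Delta^2\big].
$$
Up to an error $o(\theta^2/d)$, the difference $k_1^*-\bar k_1$ is therefore a polynomial in $t$ of degree at most four. Its quartic part is
$$
\frac{\theta^2\operatorname{Var}(b^2)}8\Big[\sigma_0\sigma_4(t_1^4+t_2^4)+4\sigma_1\sigma_3(t_1^3t_2+t_1t_2^3)+6\sigma_2^2t_1^2t_2^2\Big].
$$

We have $n\operatorname{Var}(b^2)\to4\mu_1^2\operatorname{Var}(y_1\langle w^*,x_1\rangle)$. This limit is positive, since $s\mapsto sg(s)$ is continuous, vanishes at $0$ and has Gaussian mean $\mu_1\ne0$. All norms on polynomials of degree at most four in two variables are equivalent, so the lower bound follows. ∎

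### B.2 Proof of Theorem 2

**Passage to the limit.** With $e=w^*$, set
$$
u=(\mathbb Eb^2)^{1/2}\,t+\sqrt\tau\,Q_\perp^{1/2}\gamma,\qquad u_\infty=|\mu_1|\,t+\sqrt\tau\,\gamma,
$$
and define
$$
\mathcal E(s)=\mathbb E_\gamma\Psi(Q_0+s\,uu^\top)-\Psi(Q_0+s\,\mathbb E_\gamma uu^\top).
$$
Define $\mathcal E_\infty$ in the same way from $I$ and $u_\infty$. By (12), $\bar k_1-k_1=\mathcal E(\theta)$.

Both $\mathcal E$ and $\mathcal E_\infty$ vanish at $s=0$ together with their first derivatives. By Lemma A.3, their second derivatives differ by $\mathcal O_*(d^{-1/2})$. Combining this with Theorem 1 gives
$$
\|k_1^*-k_1-\mathcal E_\infty(\theta)\|\le C\theta^2d^{-1/2}.\tag{17}
$$

**Taylor coefficients.** By Lemma A.1, the coefficient of $\theta^\ell$ in $\mathcal E_\infty$ is
$$
\mathcal P_\ell(t)=\frac1{2^\ell\ell!}\,\mathbb D\Big[\mathbb E_\gamma(u_\infty\cdot\nabla)^{2\ell}-\big(\mu_1^2(t\cdot\nabla)^2+\tau\Delta\big)^\ell\Big].
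$$
Since $\mathbb E(\gamma\cdot\nabla)^{2l}=(2l-1)!!\,\Delta^l$, this equals
$$
\mathcal P_\ell(t)=\frac1{2^\ell\ell!}\sum_{l=1}^\ell\left[\binom{2\ell}{2l}(2l-1)!!-\binom\ell l\right]\mu_1^{2\ell-2l}\tau^l\;\mathbb D\big[(t\cdot\nabla)^{2\ell-2l}\Delta^l\big].\tag{18}
$$
The term $l=1$ has the highest degree in $t$. Its bracket equals $2\ell(\ell-1)$, and
$$
\mathbb D\big[(t\cdot\nabla)^{2\ell-2}\Delta\big]=\sum_{i+j=2\ell-2}\binom{2\ell-2}i\,t_1^it_2^j\,(\sigma_{i+2}\sigma_j+\sigma_i\sigma_{j+2}).
$$

For $2\le\ell<N$, the functional $\mathbb D$ annihilates $\Delta$ times every homogeneous polynomial of degree $2\ell-2$. Hence $\mathcal P_\ell=0$. For $\ell=N$, the term $l=1$ is nonzero.

By Lemma A.3, the Taylor remainder is $\mathcal O(\theta^{N+1})$. This proves (5) with $c_\sigma=\|\mathcal P_N\|>0$. For $\ell=2$, formula (18) reads
$$
\mathcal P_2=\frac\tau2\Big[\chi\,(\mu_1^2|t|^2+\tau)+4\mu_1^2\sigma_1\sigma_3\,t_1t_2\Big],
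$$
and its norm is (6).

**Finiteness of $N$.** Since $\sigma$ is not affine, $\sigma_k\ne0$ for some $k\ge2$. If $\sigma_{k+2}\ne0$, the pair $(i,j)=(k,k)$ shows that $N\le k+1$. If $\sigma_{k+2}=0$, the pair $(k-2,k)$ gives $\sigma_k^2\ne0$, so $N\le k$.

Finally, in the stated ranges of $\zeta$ we have $\theta\to0$ and $\theta^N\gg\theta^2d^{-1/2}\gg\theta^2\ln^3d/d$. Thus (5) contradicts (1). ∎

### B.3 Proof of Theorem 3

**Removing the initial output.** Write $w=w_1^0$ and $\xi=\xi_1$. Then (2) becomes
$$
w_1^1=w+\bar\eta\xi\,(S-R-R_0),\qquad S=\sigma_1v+U.
$$
Here $R+R_0$ is the contribution of $f_0=m^{-1}\sum_l\xi_l\sigma(\langle w_l^0,\cdot\rangle)$. The vector $R_0$ comes from the term $l=1$, and $R$ from the terms $l\ge2$.

At each input $x_i$, the term $l=1$ is $\mathcal O_*(1/d)$. The sum over $l\ge2$ is conditionally centered Gaussian with variance $\mathcal O_*(1/d)$. By (10),
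$$
R=\mathcal O_*(d^{-1/2}),\qquad R_0=\mathcal O_*(d^{-1}).\tag{19}
$$
Neither $S$ nor $R$ depends on $\xi$.

**The comparison update.** With an independent $G\sim\mathcal N(0,I_d)$, let
$$
S_2=\sigma_1\sqrt{\mu_1^2+\tau}\;\hat e+\sqrt{\tau\nu/d}\;P_{\hat e}G.
$$
By (3), $\mathbb E[\Phi(w+\bar\eta\xi S_2)\mid\mathcal D]=k_{\hat p,\hat q,\hat e}$. By Lemma A.4,
$$
S_2=\sigma_1v+\sqrt{\tau\nu/d}\;G+\mathcal O_*(d^{-1/2}).
$$

Let $S_1$ be either $S$ or $S-R$. Form $(w',S_1',S_2')$ from the same data and from independent copies of $G$ and of the whole initialization.

The inner product of $G/\sqrt d$ with an independent $\mathcal O_*(1)$ vector is $\mathcal O_*(d^{-1/2})$. Lemma A.4 and (19) therefore give condition (a) of Lemma A.5, with
$$
M=\sigma_1^2(\mu_1^2+\tau)\begin{pmatrix}1&1\\1&1\end{pmatrix}+\tau\nu\,I_2\succ0.
$$
Condition (b) holds because $\mathbb E[S_1-S_2\mid\mathcal D]=\mathbb E[U\mid\mathcal D]+\mathcal O_*(d^{-1/2})$.

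**Proof of (8).** By (11) and (19), deleting $R_0$ changes $\Phi(w_1^1)$ by $\mathcal O_*((\bar\eta+\bar\eta^2)/d)$. Now apply Lemma A.5 with $S_1=S-R$.

**Proof of (9).** Let $z_j$ be the update (2) with $f_0$ deleted. By (11), and by (19) applied to each neuron,
$$
\hat k_1-\hat k_0=\frac1m\sum_jY_j+\mathcal O_*\Big(\frac{\bar\eta+\bar\eta^2}{\sqrt d}\Big),\qquad Y_j=\Phi(z_j)-\Phi(w_j^0)=\mathcal O_*(\bar\eta+\bar\eta^2).
$$
Given $\mathcal D$, the $Y_j$ are i.i.d. elements of a Hilbert space. Their average is thus within $C(\bar\eta+\bar\eta^2)/\sqrt m$ of $\mathbb E[Y_1\mid\mathcal D]$ in root mean square. By Lemma A.5 with $S_1=S$, this conditional mean is within the right side of (8) of $k_{\hat p,\hat q,\hat e}-k_0$. ∎

### B.4 Proof of Corollary 4

**Part (i).** Let $p,q$ be bounded, with $p+q>0$. Apply Lemma A.3 to (12) with $H=uu^\top/(p+q)$, and with $H_\infty$ obtained by replacing $Q_\perp$ by $I$. Integrate the case $j=1$ over $s\in[0,p+q]$, and use the case $j=0$ at $s=0$. Uniformly in $e$, this gives
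$$
\|k_{p,q,e}-k_0-(\kappa_{p,q,e}-\sigma_0^2)\|\le\frac{C(p+q)}{\sqrt d},\qquad \|k_0-\sigma_0^2\|\le\frac C{\sqrt d}.\tag{20}
$$
Since $\hat p+\hat q\le C\bar\eta^2$, part (i) follows.

**Part (ii).** By independence, $\mathbb E\|\hat k_0-k_0\|^2\le C/m$. With (9) and (20), we get $\mathbb E\|\hat k_1-\kappa_{\hat p,\hat q,\hat e}\|^2\le C/d$.

The operator of $\kappa_{\hat p,\hat q,\hat e}$ acts as $\mathcal K$ on functions of $\langle\hat e,x\rangle$ and vanishes on their orthogonal complement. For positive Hilbert–Schmidt operators, the Hoffman–Wielandt inequality bounds the $\ell^2$ distance between ordered eigenvalues by the Hilbert–Schmidt distance. This proves the first claim.

The Davis–Kahan theorem bounds the change of a simple eigenvector by a constant times the size of the perturbation divided by the spectral gap. The gap does not depend on $d$, so the second claim follows.

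**Part (iii).** Define the matrix
$$
\mathcal L(k)=\mathbb E_{x,x'}\big[k(x,x')\,xx'^\top\big].
$$
Bessel's inequality gives $\|\mathcal L(k)\|_F\le\|k\|$. By Lemmas A.1 and A.3,
$$
\kappa_{p,q}(t)=\sigma_0^2+p\,\sigma_1^2t_1t_2+\sigma_0\sigma_2\big(p|t|^2/2+q\big)+\mathcal O_*\big((p+q)^2\big).
$$
By part (i), it follows that, in root mean square,
$$
\mathcal L(k_{\rm GD})=\mathcal L(k_0)+\sigma_1^2\hat p\;\hat e\hat e^\top+o(\bar\eta^2).
$$

The law of $\hat e$ is invariant under rotations that fix $w^*$. Moreover, Lemma A.4 gives $\mathbb E\langle\hat e,w^*\rangle^2\to\mu_1^2/(\mu_1^2+\tau)$. Hence
$$
\mathbb E\big\|\hat e\hat e^\top-\mathbb E\hat e\hat e^\top\big\|_F^2=1-\big\|\mathbb E\hat e\hat e^\top\big\|_F^2\longrightarrow1-\frac{\mu_1^4}{(\mu_1^2+\tau)^2}>0.
$$
No deterministic matrix approximates $\hat e\hat e^\top$ better in mean square than its mean. This proves (iii). ∎

### B.5 Proof of Theorem 5

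**Part (i).** For ReLU,
$$
(\sigma_0,\sigma_2,\sigma_4,\sigma_6)=(2\pi)^{-1/2}(1,1,-1,3),\qquad \sigma_3=\sigma_5=0.
$$
Substitution in (18) gives $\mathcal P_2=0$ and
$$
\mathcal P_3=\frac{\mu_1^4\tau}{4\pi}\big(t_1^4-6t_1^2t_2^2+t_2^4\big).
$$
The polynomial in parentheses equals $\mathrm{He}_4(t_1)-6\mathrm{He}_2(t_1)\mathrm{He}_2(t_2)+\mathrm{He}_4(t_2)$, which has squared norm $192$. Thus $\|\mathcal P_3\|=2\sqrt3\,\mu_1^4\tau/\pi$.

It remains to sharpen (17). Lemma A.1 and the Gaussian fourth-moment formula give
$$
\mathcal E''(0)=4\tau\,\mathbb E[b^2]\,D^2\Psi(Q_0)[tt^\top,Q_\perp]+2\tau^2D^2\Psi(Q_0)[Q_\perp,Q_\perp].
$$
For ReLU we have $\Psi(sQ)=s\Psi(Q)$, so $D^2\Psi(Q_0)[\,\cdot\,,Q_0]=0$. Since $Q_\perp=Q_0-tt^\top/d$, it follows that $\mathcal E''(0)=\mathcal O_*(1/d)$.

Also $\mathcal E_\infty''(0)=0$. Lemma A.3 with $j=3$ now yields
$$
\|\mathcal E(\theta)-\mathcal E_\infty(\theta)\|\le C\big(\theta^2/d+\theta^3/\sqrt d\big).
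$$
Together with Theorem 1, this proves (i).

**Part (ii).** By (17), the limit is $\|\mathcal E_\infty(\theta)\|$. With $p=\theta\mu_1^2$ and $q=\theta\tau$,
$$
\mathcal E_\infty(\theta)=\mathbb E_\xi\Big[\Psi\big(\xi\sqrt p\,t,(1+q\xi^2)I\big)-\Psi\big(\xi\sqrt p\,t,(1+q)I\big)\Big].
$$
This is a smooth function of $t$. Its derivative $\partial_{t_1}^2\partial_{t_2}^2$ at $t=0$ is
$$
\frac{p^2}{2\pi}\Big(\mathbb E\frac{\xi^4}{1+q\xi^2}-\frac3{1+q}\Big).
$$
The inequality $(1+q)^2\le(1+q\xi^2)(1+q\xi^{-2})$ bounds the expectation by $(3+q)/(1+q)^2$, which is less than $3/(1+q)$. The function is therefore not identically zero, and its norm is positive.

**Part (iii).** For ReLU,
$$
\mathcal L(\Phi(z))=\frac{zz^\top}4,\qquad \mathbb E_{x,x'}\Phi(z)=\frac{|z|^2}{2\pi}.\tag{21}
$$
Let $\delta=\|k_1^*-k_\Sigma\|$ and $V=\Sigma-\Gamma/d$. By (21), $\|V\|_F\le4\delta$ and $|\operatorname{Tr}V|\le2\pi\delta$. Moment bounds for Gaussian quadratic forms then give $H:=X^\top VX=\mathcal O_*(\delta)$.

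Put $Q=X^\top\Gamma X/d$, so that $k_1=\Psi(Q)$ and $k_\Sigma=\Psi(Q+H)$. We have
$$
|\Psi(Q+H)-\Psi(Q)|\le C\,(1+\operatorname{Tr}Q)\,\|Q^{-1}\|_{\rm op}\|H\|_{\rm op}.
$$
When $\|Q^{-1}\|_{\rm op}\|H\|_{\rm op}\le1/2$, this follows from Lemma A.1. Otherwise it follows from $|\Psi(Q')|\le C(1+\operatorname{Tr}Q')$, which holds for all $Q'\succeq0$.

Since $Q\succeq Q_0$ and $\theta$ is bounded, both $Q$ and $Q^{-1}$ are $\mathcal O_*(1)$. Hence $\|k_\Sigma-k_1\|\le C\delta$. The triangle inequality gives $\|k_1^*-k_1\|\le(1+C)\delta$. ∎

### B.6 Proof of Theorem 6

We keep the notation of Appendix B.3. The vector $R$ has mean zero given the data and the initial first layer, and $\xi$ is independent of $(\mathcal D,w,S,R)$. By (19) and (21),
$$
4\mathcal L(k_{\rm GD})=\frac{I_d}d+\bar\eta^2\,\mathbb E[SS^\top\mid\mathcal D]+\mathcal O_*\Big(\frac{\bar\eta+\bar\eta^2}d\Big).
$$
For $\eta\gg\sqrt d$, the last term is $o_{\mathbb P}(\bar\eta^2/\sqrt d)$.

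Let $V=\mathbb E[UU^\top\mid\mathcal D]$. It differs from $\mathbb E[SS^\top\mid\mathcal D]$ by a symmetric matrix of rank at most two. For an axial kernel, $\mathcal L(k)$ is a linear combination of $I_d$ and $ee^\top$. It therefore suffices to show that, with probability tending to one, every decomposition
$$
V=sI_d+K+E,\qquad s\in\mathbb R,\quad K=K^\top,\quad \operatorname{rank}K\le3,
$$
satisfies $\|E\|_F\ge c/\sqrt d$.

The vector $U$ lies in the span of the $n$ inputs, so $\operatorname{rank}V\le n$. Lemma A.4 gives
$$
\operatorname{Tr}V=\tau\nu+\mathcal O_*(d^{-1/2}),\qquad \mathbb E\|V\|_F^2=\mathbb E\langle U,U'\rangle^2=\mathcal O(1/d).
$$

The space $\ker V\cap\ker K$ has dimension at least $d-n-3$, and $E$ acts on it as $-s$ times the identity. Since $\alpha<1$, it follows that $|s|\le C\|E\|_F/\sqrt d$. Taking the trace of the decomposition over $\ker K$ now gives
$$
\operatorname{Tr}V-3\|V\|_{\rm op}\le|s|\,d+\sqrt d\,\|E\|_F\le C\sqrt d\,\|E\|_F.
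$$
The left side does not depend on the decomposition, and it converges in probability to $\tau\nu>0$. ∎
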